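# Limits to smoothing spatio-temporal data with informative missing data patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study gridded space-time data whose missing values may depend arbitrarily on the measurements, but are clustered: the boundary of the missing set has at most $\kappa$ edges per grid point. The errors are independent Gaussian, the field lies in a fixed finite-dimensional space that the observed points determine stably, and $\kappa$ is small but at least the reciprocal of the side of the grid. We find the order of the minimax error. It is $\sqrt\kappa$ for gaps clustered in time, $\kappa\sqrt{\log\log(1/\kappa)}$ for gaps clustered in space, and $\kappa$ for gaps clustered in both. We also find the worst-case error of spatio-temporal regression with differential regularization, for penalties that vanish on constants. With the best smoothing parameters, it is of order $\sqrt\kappa$, $\kappa\log^{3/4}(1/\kappa)$ and $\kappa\log^{1/2}(1/\kappa)$, respectively. The method therefore remains consistent as $\kappa\to0$, but is rate-optimal only in the first case. In none of the three cases can any estimator reach the parametric rate.

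**Key words:** missing not at random; minimax lower bounds; partially observed functional data; regression with partial differential equation regularization; law of the iterated logarithm

## 1 Introduction

This work concerns space-time data whose gaps may depend on the values they conceal. Arnone, Sangalli and Vicini (2022) estimate a field from incomplete data by Spatio-Temporal regression with Partial Differential Equation regularization (ST-PDE). For a fixed basis, they establish consistency and asymptotic normality at rate $\sqrt\nu$, where $\nu$ is the number of available observations. Their simulations distinguish censoring that is clustered in time, in space, and in both.

Their theory treats the observed set as unrelated to the errors. This is a strong requirement for the satellite temperatures that motivate the method. Cloud screening uses the radiances from which temperature is retrieved (MacCallum and Merchant, 2012), and the errors include local variation that the basis does not resolve. We ask how much of the theory survives if the censoring may be informative, and all that is known about it is that the gaps are clustered.

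Informative missingness has been studied since Rubin (1976). In geostatistics it is often handled through a joint model for the field and the design (Diggle et al., 2010). The closest minimax results known to us are those of Ma et al. (2024), who limit the proportion of informatively censored units, and of Liu et al. (2021) and Diakonikolas et al. (2025), who limit the number of entries that an adversary may erase or corrupt. These restrictions concern the size of the affected set. We instead restrict its boundary, and allow a large fraction of the data to be removed informatively. We are not aware of earlier minimax results for this model.

Table 1 summarizes the results, which hold under Assumption 1 below.

| Gaps clustered in | Minimax error | Best-tuned ST-PDE |
|---|---|---|
| time ($d=1$) | $r_1=\kappa^{1/2}$ | $\bar r_1=\kappa^{1/2}$ |
| space ($d=2$) | $r_2=\kappa\sqrt{\log\log(1/\kappa)}$ | $\bar r_2=\kappa\log^{3/4}(1/\kappa)$ |
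| space and time ($d=3$) | $r_3=\kappa$ | $\bar r_3=\kappa\log^{1/2}(1/\kappa)$ |

*Table 1: Orders of the worst-case error, in units of the noise standard deviation, when the gaps have at most $\kappa$ boundary edges per grid point.*

The main result is the minimax rate for $d=2$, the case of clouds on a sequence of images. The noise summed over a cube of side $r$ has size $r^{d/2}$, while the boundary of the cube has size $r^{d-1}$. In the plane the two agree, so gaps of all sizes compete on equal terms. The iterated logarithm is what a censoring mechanism gains by combining them.

Several ingredients come from elsewhere. Hiding the disagreements of a coupling is the usual route to lower bounds in robust statistics (Chen et al., 2018; Liu et al., 2021), and clipping goes back to Huber (1964). The balance between noise and perimeter in the plane underlies the theorem of Aizenman and Wehr (1990) on disordered spin systems, for which Chatterjee (2018) and Dario et al. (2024) obtain iterated-logarithm bounds. Our variance inequality, Lemma 2, is in the same spirit and uses the square variation law of Lewko and Lewko (2015). The exponent $3/4$ originates with Leighton and Shor (1989), and we use it in the form given by Ding and Wirth (2023). For $d=3$, the analysis of ST-PDE adapts the coarse-graining of Chalker (1983) and Fisher et al. (1984).

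Section 2 sets out the model, and Section 3 constructs an estimator that attains the minimax rates. Section 4 states the theorems and Section 5 discusses their limits. All proofs are in the supplementary material, which follows the references.

## 2 Mathematical framework

### 2.1 Missing data setting

Let $\Lambda=\{1,\dots,s\}^2\times\{1,\dots,m\}$ index $n=s^2$ pixels at $m$ instants. We identify $v\in\Lambda$ with the point $(v_1/s,v_2/s,v_3/m)$ of $[0,1]^3$. The complete data are

$$z_v=f(v)+\varepsilon_v,\qquad v\in\Lambda, \tag{2.1}$$

with independent $\mathcal N(0,\sigma^2)$ errors. The field $f$ belongs to a fixed finite-dimensional space $\mathcal F$ of continuous functions on $[0,1]^3$ that contains the constants. An example is the tensor product of linear finite elements and cubic B-splines. We write $\|g\|$ for the supremum norm. All norms on $\mathcal F$ are equivalent.

Only a set $O\subseteq\Lambda$ and the values $(z_v)_{v\in O}$ are recorded, and $\nu=|O|$.

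### 2.2 Informative censoring schemas

Fix $d\in\{1,2,3\}$. The *active directions* are time if $d=1$, the two spatial directions if $d=2$, and all three if $d=3$. These correspond to schemas (b), (c) and (d) of Arnone et al. (2022). The shortest active side of the grid is $s_1=m$, $s_2=s$ or $s_3=\min(s,m)$.

Two points of $\mathbb Z^3$ are *neighbours* if they differ by one step in an active direction. Let $D(A;Q)$ be the number of unordered neighbouring pairs in $Q$ that have exactly one point in $A$. Put $|\partial A|=D(A;\mathbb Z^3)$.

Given $\kappa,\gamma>0$, a pattern $O$ is *admissible* if

$$D(O;\Lambda)\le\kappa\,nm, \tag{2.2}$$

$$\sum_{v\in O}g(v)^2\ge\gamma\,nm\,\|g\|^2\qquad\text{for all }g\in\mathcal F. \tag{2.3}$$

Condition (2.2) expresses clustering. Cutting each temporal profile into $q$ intervals gives $\kappa=q/m$ for $d=1$. Cutting each image into $q$ roughly square regions gives $\kappa$ of order $\sqrt{q/n}$ for $d=2$. Condition (2.3) is a quantitative version of the full rank assumption of Arnone et al. (2022), and it implies $\nu\ge\gamma nm$.

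A *mechanism* is any Markov kernel that draws an admissible pattern given the complete data $z$. It is unknown to the analyst.

### 2.3 ST-PDE for informatively censored data

The discrete ST-PDE estimator $\hat f$ minimizes

$$\sum_{v\in O}(z_v-g(v))^2+\lambda_S\mathcal P_S(g)+\lambda_T\mathcal P_T(g)$$

over $g\in\mathcal F$, where $\lambda_S,\lambda_T\ge0$. We require only that $\mathcal P_S$ and $\mathcal P_T$ be fixed nonnegative quadratic forms that vanish on constants. This covers the Laplacian penalty with Neumann conditions and the second time derivative, which are the choices in the simulations and application of Arnone et al. (2022).

## 3 From single observations to dyadic cells

### 3.1 Cell systems

A *cell* of level $j\ge0$ is a product set in $\mathbb Z^3$. Its factors are intervals of the form $\{i2^j+1,\dots,(i+1)2^j\}$ in the active directions, and single indices in the others. A cell $Q$ of level $j$ has $2^{jd}$ points and, if $j\ge1$, it has $2^d$ children. Its *weight* is $w(Q)=2^{j(d-1)}$, so that $|\partial Q|=2d\,w(Q)$.

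We fix a top level $J$, put $\ell=2^J$, and call the cells of level $J$ *blocks*. For a subset $A$ of a block $R$, let $\operatorname{cont}(A)$ be the least total weight of a family of cells in $R$ that covers $A$. This function is monotone and subadditive. Hence

$$\rho(x,y)=\operatorname{cont}\{v\in R:x_v\ne y_v\}$$

is a bounded, translation-invariant metric on $\mathbb R^R$.

### 3.2 An estimator based on clipped sums

Fix $K>0$. For a vector $x$, define recursively

$$S_{\{v\}}(x)=x_v,\qquad S_Q(x)=\sum_{Q'\text{ child of }Q}H_{Q'}(x),$$

where $H_Q(x)$ is $S_Q(x)$ clipped to the interval $[-Kw(Q),Kw(Q)]$. No cell can then contribute more than a fixed multiple of its boundary.

Let $(z-g)1_O$ be the vector of residuals with zeros at the missing points, and put

$$G(g)=\sum_{\text{blocks }R\subseteq\Lambda}\big|H_R\big((z-g)1_O\big)\big|.$$

Let $\tilde f\in\mathcal F$ be any measurable choice with $G(\tilde f)\le\inf_{\mathcal F}G+\sigma$. Since $G$ is continuous, one may take the first such element of a fixed dense sequence.

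## 4 Asymptotic properties

Fix $\alpha\in(0,1)$. The positive constants $c,C,\kappa_0,n_0$ depend only on $\alpha$, $\gamma$, $\mathcal F$ and the two penalty forms. The rates $r_d$ and $\bar r_d$ are those of Table 1, and we put $k_d=r_d/\kappa$.

**Assumption 1.** The complete grid $\Lambda$ satisfies (2.3) with $2\gamma$ in place of $\gamma$. Moreover, $n\ge n_0$ and $1/s_d\le\kappa\le\kappa_0$.

The first part holds on all fine enough grids when $\gamma$ is small. The bound $\kappa\ge1/s_d$ leaves room for one gap edge per grid line, on average. For $d=2$, this is one straight cloud edge per image.

The first theorem applies to arbitrary mean vectors, not only to elements of $\mathcal F$.

**Theorem 1.** *Under Assumption 1, let $\mu_0,\mu_1\in\mathbb R^\Lambda$ satisfy*

$$\Big\{\frac1{nm}\sum_{v\in\Lambda}(\mu_{1,v}-\mu_{0,v})^2\Big\}^{1/2}\le2c\,\sigma r_d.$$

*Then there are two mechanisms with the following property. The recorded data obtained by applying the first to $\mu_0+\varepsilon$ and the second to $\mu_1+\varepsilon$ have laws within total variation distance $\alpha$.*

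*Consequently, for every estimator $f^*$ there are a constant field $f$ and a mechanism such that*

$$\mathbb P\big(\|f^*-f\|\ge c\,\sigma r_d\big)\ge(1-\alpha)/2.$$

**Theorem 2.** *Under Assumption 1, the parameters $\ell$ and $K$ can be chosen, as functions of $d,\sigma,\kappa,\alpha,\gamma$ and $\mathcal F$, so that the following holds for every $f\in\mathcal F$. With probability at least $1-\alpha$,*

$$\|\tilde f-f\|\le C\sigma r_d$$

*simultaneously for all admissible patterns.*

**Theorem 3.** *Under Assumption 1, let $f\in\mathcal F$.*

*(i) With probability at least $1-\alpha$, simultaneously for all admissible patterns and all $\lambda_S,\lambda_T\ge0$,*

$$\|\hat f-f\|\le C\Big\{\sigma\bar r_d+\frac{\lambda_S+\lambda_T}{nm}\|f\|\Big\}.$$

*(ii) There is a mechanism under which, with probability at least $1-\alpha$,*

$$\inf_{\lambda_S,\lambda_T\ge0}\|\hat f-f\|\ge c\,\sigma\bar r_d.$$

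These theorems show how far the results of Arnone et al. (2022) extend to informative censoring.

*Consistency extends.* By Theorem 3(i), ST-PDE is consistent under every mechanism if $\kappa\to0$ and $(\lambda_S+\lambda_T)/\nu\to0$. The missing proportion need not vanish. By Theorem 1, no estimator is consistent under all mechanisms if $\kappa$ stays fixed.

*The rate $\sqrt\nu$ does not extend, whatever the estimator.* Assumption 1 gives

$$\sqrt{nm}\,r_1\ge\sqrt n,\qquad \sqrt{nm}\,r_2\ge\sqrt{m\log\log s},\qquad \sqrt{nm}\,r_3\ge n^{1/4},$$

and all three bounds diverge with $n$. For instance, take a fixed number of images with clouds of bounded total perimeter, so that $\kappa\asymp1/s$. The minimax error is then of order $\sigma\sqrt{\log\log\nu/\nu}$, while ST-PDE has worst-case error of order $\sigma(\log\nu)^{3/4}/\sqrt\nu$.

*Tuning cannot remove the loss.* Theorem 3(ii) covers generalized cross validation, and even an oracle that knows $f$.

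Theorem 1 also applies to richer models for the mean. With bounded covariates $W$, taking $\mu_1-\mu_0=W(\boldsymbol\beta_1-\boldsymbol\beta_0)$ gives a lower bound of order $\sigma r_d$ for the regression coefficients.

## 5 Discussion and future research directions

With independent errors, clustering of the gaps limits the bias that informative censoring can create. The boundary density $\kappa$, which can be read from the mask, determines the order of this limit. Least squares attains it for gaps in time, and misses it by logarithmic factors in the other two schemas.

The results concern orders of magnitude in the worst case. We have not optimized the constants, and the logarithmic gains may be small at practical sample sizes. The coupling behind Theorem 1 is obtained by duality and is not explicit. The estimator $\tilde f$ uses $\sigma$ and $\kappa$, and its criterion is not convex, so we make no computational claim for it.

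Natural next steps are the leading constant for $d=2$, matching upper bounds for growing bases, and correlated errors.

---

# Supplementary material: proofs of asymptotic results

By scaling we take $\sigma=1$. We extend the errors to an i.i.d. field on $\mathbb Z^3$ and write $\varepsilon(A)=\sum_{v\in A}\varepsilon_v$. Constants may change from line to line. We take $\kappa_0\le e^{-e}$, so that $k_d\ge1$.

Assumption 1 has three consequences that we use repeatedly.

- We have $\gamma\le1/2$ and $\kappa nm\ge\sqrt n$.
- If $|A|\le\gamma nm$ and $|\partial A|\le\kappa nm$, then $\Lambda\setminus A$ is admissible.
- If $\ell\le1/\kappa$, the blocks that meet $\Lambda$ contain at most $8nm$ points.

## S1 A geometric lemma

Part (b) below is a discrete form of the boxing inequality of Gustin (1960).

**Lemma 1.** *(a) If $Q$ is a cell of side $r$ and $A\subseteq Q$, then $\min(|A|,|Q\setminus A|)\le2rD(A;Q)$. In particular, if both sets have at least $|Q|/16$ points, then $D(A;Q)\ge w(Q)/32$.*

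*(b) If $R$ is a block, $A\subseteq R$ and $|A|\le|R|/2$, then $\operatorname{cont}(A)\le32D(A;R)$.*

*Proof.* (a) Join each $x\in A$ to each $y\in Q\setminus A$ by the path that corrects the coordinates in order. Every such path uses an edge counted by $D(A;Q)$. An edge is used by at most $r^{d+1}$ pairs $(x,y)$. Thus $|A|\,|Q\setminus A|\le r^{d+1}D(A;Q)$, and the larger factor on the left is at least $r^d/2$.

(b) For $v\in A$, take the largest cell in $R$ that contains $v$ and in which $A$ has a strict majority. It is not $R$, and its parent $Q$ satisfies $|Q|/16<|A\cap Q|\le|Q|/2$. By (a), $w(Q)\le32D(A;Q)$. The maximal cells among these parents are disjoint and cover $A$. Summing over them gives the claim. □

## S2 The minimax lower bound

In this section $\ell$ is the power of two in $(1/(2\kappa),1/\kappa]$, $R$ is a block, and $\xi$ is a standard Gaussian vector in $\mathbb R^R$.

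We use Theorem 2 of Lewko and Lewko (2015) in the following form. Let $V_u$ be the maximum, over partitions of $\{1,\dots,u\}$ into intervals, of the sum of the squared interval sums of $u$ i.i.d. standard Gaussian variables. Then

$$V_u/(2u\log\log u)\to1\quad\text{in probability as }u\to\infty. \tag{S.1}$$

**Lemma 2.** *If $F:\mathbb R^R\to\mathbb R$ is Borel and $|F(x)-F(y)|\le\rho(x,y)$ for all $x,y$, then*

$$\operatorname{Var}F(\xi)\le C|R|/k_d^2.$$

*Proof.* If $d=1$, the oscillation of $F$ is at most $w(R)=1$, while $|R|/k_1^2=\ell\kappa>1/2$. If $d=3$, changing one coordinate changes $F$ by at most one, and the Efron–Stein inequality applies.

Let $d=2$ and $T=\ell^2$. Number the points of $R$ so that every cell consists of consecutive indices. Consider $L$ consecutive indices, and let $j$ be the least integer with $4^j\ge L$. These indices meet at most two cells of level $j$. Their content is therefore at most $2\cdot2^j\le4\sqrt L$.

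Write $\xi_i=W_i-W_{i-1}$ for a Brownian motion $W$. Let $M_t$, $0\le t\le T$, be the continuous version of the martingale $\mathbb E[F(\xi)\mid W_{[0,t]}]$.

For $t<t'$, let $\xi'$ be obtained by resampling the increments of $W$ on $[t,t']$. Then $M_t=\mathbb E[F(\xi')\mid W_{[0,t']}]$. The vectors $\xi$ and $\xi'$ differ in at most $t'-t+2$ consecutive coordinates. Hence

$$(M_{t'}-M_t)^2\le16(t'-t+2). \tag{S.2}$$

By continuity, this holds almost surely for all $t<t'$ at once.

By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Theorem V.1.7), there is a Brownian motion $B$, on an enlarged space, with $M_t-M_0=B(\langle M\rangle_t)$. Put $\tau=\langle M\rangle_T$, so that $\operatorname{Var}F(\xi)=\mathbb E\tau$.

Let $u=\lceil16T/\log\log T\rceil$. Let $V^{(q)}$ be the square variation in (S.1), computed from the $u$ unit increments of $B$ on $[(q-1)u,qu]$. These variables are independent copies of $V_u$.

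Suppose that $\tau\ge pu$ for an integer $p\ge1$. Then each integer $i\le pu$ equals $\langle M\rangle_{t_i}$ for an increasing sequence $t_i\in[0,T]$. Summing (S.2) over a partition with at most $u$ intervals gives

$$V^{(q)}\le16(T+2u),\qquad q=1,\dots,p.$$

As $T\to\infty$, we have $2u\log\log u\sim32T$ and $16(T+2u)\sim16T$. By (S.1), for small $\kappa_0$ each of these $p$ independent events has probability at most $1/2$.

It follows that $\mathbb P(\tau\ge pu)\le2^{-p}$, and so $\mathbb E\tau\le2u$. Since $T\ge1/\kappa$, we have $2u\le CT/k_2^2$. □

**Lemma 3.** *For any $x_0,x_1\in\mathbb R^R$ there is a coupling of $X\sim\mathcal N(x_0,I)$ and $Y\sim\mathcal N(x_1,I)$ such that*

$$\mathbb E\rho(X,Y)\le C\,|x_1-x_0|_2\,|R|^{1/2}/k_d.$$

*Proof.* The metric $\rho$ is bounded and lower semicontinuous for the Euclidean topology. Kantorovich duality (Villani, 2009, Theorem 5.10) therefore applies. It states that the minimum of $\mathbb E\rho(X,Y)$ over couplings is attained, and equals the supremum of $\mathbb E\phi(Y)-\mathbb E\psi(X)$ over bounded continuous $\phi,\psi$ with $\phi(y)-\psi(x)\le\rho(x,y)$.

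Given such a pair, put

$$F(y)=\inf_x\{\psi(x)+\rho(x,y)\}=\min_{A\subseteq R}\Big\{\operatorname{cont}(A)+\inf_{x=y\text{ off }A}\psi(x)\Big\}.$$

The first expression shows that $\phi\le F\le\psi$ and that $F$ is 1-Lipschitz for $\rho$. The second shows that $F$ is upper semicontinuous, hence Borel.

Let $h=x_1-x_0$. Differentiating the Gaussian density gives

$$\mathbb E\phi(Y)-\mathbb E\psi(X)\le\mathbb EF(Y)-\mathbb EF(X)=\int_0^1\operatorname{Cov}\big(F(x_0+th+\xi),\,h^\top\xi\big)\,dt.$$

Every translate of $F$ satisfies the hypothesis of Lemma 2. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 1.* Extend $\mu_0$ and $\mu_1$ by zero outside $\Lambda$. Apply Lemma 3 independently on each block that meets $\Lambda$. This couples $X\sim\mathcal N(\mu_0,I)$ with $Y\sim\mathcal N(\mu_1,I)$.

Put $\Theta=\sum_R\rho(X_R,Y_R)$. By Cauchy–Schwarz over the blocks,

$$\mathbb E\Theta\le C|\mu_1-\mu_0|_2\sqrt{8nm}/k_d\le C'c\,\kappa nm,$$

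where $C'$ does not depend on $c$. For $c$ small, Markov's inequality shows that the event $E=\{\Theta\le\gamma\kappa nm/6\}$ has probability at least $1-\alpha$.

In each block choose an optimal cover of the set where $X$ and $Y$ differ. Let $A$ be the union of all the chosen cells. On $E$,

$$|A|\le\ell\Theta\le\gamma nm,\qquad|\partial A|\le2d\,\Theta\le\kappa nm.$$

Set $O=\Lambda\setminus A$ on $E$, and $O=\Lambda$ otherwise. This pattern is always admissible.

Take as the two mechanisms the conditional laws of $O$ given $X_\Lambda$ and given $Y_\Lambda$. The recorded data then have the laws of $(O,X_O)$ and $(O,Y_O)$. These two random elements coincide on $E$, which proves the total variation bound.

Now take the constant fields $0$ and $2c\,r_d$. No estimate lies at distance less than $c\,r_d$ from both. The two error probabilities therefore sum to at least $1-\alpha$. □

## S3 The minimax upper bound

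*Proof of Theorem 2.* Choose $a\le\gamma/400$ so small that every $h\in\mathcal F$ oscillates by at most $\sqrt\gamma\|h\|/4$ on every cube of side $a$ in $[0,1]^3$. This is possible because the unit ball of $\mathcal F$ is equicontinuous. Take $\kappa_0\le a$.

Let $\ell$ be the power of two in $(a/(2\kappa),a/\kappa]$. Put $K=K_0k_d$, with $K_0\ge1$ chosen below, and $\delta=K/(2\ell)$. Then

$$K\kappa\le2a\delta,\qquad\delta\le K_0r_d/a. \tag{S.3}$$

Since $\ell\le as_d$, each block in $\Lambda$ lies in a cube of side $a$, and at most $3a\,nm$ points of $\Lambda$ lie outside these blocks. In this proof, only blocks contained in $\Lambda$ are considered.

**Step 1: effect of the mask.** The functions $S_Q$ and $H_Q$ are odd, and they are nondecreasing and 1-Lipschitz in each coordinate. Changing $x$ inside a cell $Q\subseteq R$ changes $H_Q$ by at most $2Kw(Q)$. Passing to the ancestors of $Q$ does not increase this change. Changing one cell at a time, we obtain

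$$|H_R(x)-H_R(y)|\le2K\rho(x,y).$$

Call $R$ *clear* if $|R\setminus O|\le|R|/2$, and write $h=f-g$. On a clear block, $(z-g)1_O$ differs from $\varepsilon+h$ only on $R\setminus O$. On any other block, it differs from zero only on $R\cap O$. Lemma 1(b) applies in both cases. With (2.2) and (S.3), this gives

$$\Big|G(g)-\sum_{R\text{ clear}}|H_R(\varepsilon+h)|\Big|\le64K\kappa nm\le128a\,\delta nm. \tag{S.4}$$

**Step 2: an event that does not involve the mask.** Call a point $v$ of a block $R$ *regular* if $|S_Q(\varepsilon)|\le Kw(Q)/2$ for every cell $Q$ with $v\in Q\subseteq R$.

Clipping a symmetric variable does not increase its variance or its moment generating function. By induction on the level,

$$\mathbb EH_Q(\varepsilon)^2\le|Q|,\qquad\mathbb Ee^{tS_Q(\varepsilon)}\le e^{t^2|Q|/2}.$$

A given point is therefore irregular with probability at most

$$\sum_{j=0}^J2\exp\big(-K_0^2k_d^2\,2^{j(d-2)}/8\big).$$

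This sum tends to zero as $K_0\to\infty$, uniformly in $\kappa\le\kappa_0$. For $d=1$, use $k_1^22^{-j}\ge2^{J-j}$. For $d=2$, the sum is at most $4\{\log(1/\kappa)\}^{1-K_0^2/8}$. For $d=3$, the claim is immediate.

Moreover, since $\ell^{1-d/2}\le k_d$,

$$\sum_R\mathbb E|H_R(\varepsilon)|\le nm\,\ell^{-d/2}\le2\delta nm/K_0.$$

By Markov's inequality we can fix $K_0$ so that, with probability at least $1-\alpha$,

$$\#\{\text{irregular points}\}\le a\,nm,\qquad\sum_R|H_R(\varepsilon)|\le a\,\delta nm. \tag{S.5}$$

The rest of the argument is deterministic on this event.

**Step 3: response to a shift.** Raise the coordinates of $\varepsilon$ in $R$ by $\delta$, one at a time. Throughout this process, each $S_Q$ stays within $\delta|Q|\le Kw(Q)/2$ of its initial value. No cell containing a regular point is ever clipped. Thus $H_R$ increases by exactly $\delta$ when a regular coordinate is raised, and it never decreases.

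Let $N_R$ be the number of regular points in $R$. By monotonicity and oddness, if $h\ge\delta$ on all of $R$, or $h\le-\delta$ on all of $R$, then

$$|H_R(\varepsilon+h)|\ge\delta N_R-|H_R(\varepsilon)|. \tag{S.6}$$

**Step 4: conclusion.** Let $O$ be admissible, and suppose that $h=f-g$ satisfies $\|h\|\ge4\delta/\sqrt\gamma$. Put

$$U=\{v\in O:|h(v)|\ge\sqrt\gamma\|h\|/2\}.$$

Condition (2.3) gives $\gamma nm\le|U|+\gamma nm/4$, so $|U|\ge3\gamma nm/4$. By the choice of $a$, inequality (S.6) applies to every block that meets $U$.

By Lemma 1(a), the blocks that are not clear contain at most $2\ell\kappa nm\le2a\,nm$ observed points. We discard these points, the points outside all blocks, and the irregular points. The clear blocks meeting $U$ are left with at least $(3\gamma/4-6a)nm$ regular points. From (S.4)–(S.6),

$$G(g)\ge(3\gamma/4-135a)\,\delta nm\ge165a\,\delta nm.$$

On the other hand, (S.4) and (S.5) give $G(f)\le129a\,\delta nm$. Since $1\le K\kappa nm\le2a\,\delta nm$, it follows that $G(\tilde f)\le131a\,\delta nm$. Hence $\|\tilde f-f\|<4\delta/\sqrt\gamma\le Cr_d$. □

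## S4 The error of ST-PDE

For $d=2$ we use Theorem 1.6 of Ding and Wirth (2023). Let $\mathcal S_b$ be the maximum of $\varepsilon(A)/|\partial A|$ over connected sets $A\subseteq\{-b,\dots,b\}^2$ that contain the origin. Then, for $b\ge3$,

$$c(\log b)^{3/4}\le\mathbb E\mathcal S_b\le C(\log b)^{3/4}. \tag{S.7}$$

Each ratio has variance $|A|/|\partial A|^2\le1$. By Gaussian concentration, each tail of $\mathcal S_b-\mathbb E\mathcal S_b$ beyond $t$ has probability at most $e^{-t^2/2}$.

**Lemma 4.** *With the maximum taken over admissible patterns, $\mathbb E\max_O|\varepsilon(O)|\le C\bar r_d\,nm$.*

*Proof.* Let $\ell$ be the power of two in $(1/(2\kappa),1/\kappa]$, and consider the blocks that meet $\Lambda$. There are at most $8nm\ell^{-d}$ of them. Every admissible pattern has

$$|\partial O|\le\kappa nm+2d\,nm/s_d\le7\kappa nm.$$

*Cases $d=1$ and $d=3$.* Put $\chi_Q=1$ if $|O\cap Q|>|Q|/2$, and $\chi_Q=0$ otherwise. Writing $Q^+$ for the parent of $Q$, we have

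$$1_O=\sum_R\chi_R1_R+\sum_{j<J}\ \sum_{Q\text{ of level }j}(\chi_Q-\chi_{Q^+})1_Q.$$

If $\chi_Q\ne\chi_{Q^+}$, then $O$ and its complement each occupy at least $1/16$ of $Q^+$. By Lemma 1(a), level $j$ has at most $C\kappa nm\,2^{-j(d-1)}$ nonzero terms. The same bound holds for $j=J$, by counting blocks.

Let $Z_Q=\varepsilon(Q)/|Q|^{1/2}$ and $t_j^2=2\log\{e/(\kappa2^j)\}$. Then $\mathbb E(|Z_Q|-t_j)_+\le e^{-t_j^2/2}\le\kappa2^j$. Uniformly in $O$, level $j$ contributes to $|\varepsilon(O)|$ at most

$$2^{jd/2}\Big\{C\kappa nm\,2^{-j(d-1)}t_j+\sum_{Q\text{ of level }j}(|Z_Q|-t_j)_+\Big\}.$$

The last sum has at most $8nm\,2^{-jd}$ terms. Taking expectations and adding the levels gives the bound

$$C\kappa nm\sum_{j=0}^J2^{j(1-d/2)}t_j.$$

For $d=1$, we have $t_j^2\le C(J-j+1)$, and the sum is $O(\sqrt\ell)$. For $d=3$, the sum is $O(t_0)$. This proves the lemma in both cases.

*Case $d=2$.* Let $\Gamma_R$ be the maximum of $|\varepsilon(A)|/|\partial A|$ over nonempty $A\subseteq R$. Both $\varepsilon(A)$ and $|\partial A|$ are additive over connected components, so the maximum is attained at a connected set. A union bound over the $\ell^2$ points of $R$ and the two signs gives

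$$\mathbb P(\Gamma_R>\mathbb E\mathcal S_\ell+t)\le2\ell^2e^{-t^2/2}.$$

With $\theta=\mathbb E\mathcal S_\ell+\sqrt{6\log\ell}$, it follows that $\mathbb E(\Gamma_R-\theta)_+\le2/\ell$.

Cutting $O$ along the blocks adds at most $4\ell$ boundary edges per block. Hence $\sum_R|\partial(O\cap R)|\le C\kappa nm$, and each term is at most $4\ell^2$. Therefore

$$|\varepsilon(O)|\le\sum_R\Gamma_R\,|\partial(O\cap R)|\le C\theta\kappa nm+4\ell^2\sum_R(\Gamma_R-\theta)_+.$$

The last term has expectation at most $64nm/\ell\le128\kappa nm$. By (S.7), $\theta\le C\log^{3/4}(1/\kappa)$. □

**Lemma 5.** *With probability at least $1-\alpha$, there is a set $A\subseteq\Lambda$ such that*

$$|A|\le\gamma nm,\qquad|\partial A|\le\kappa nm,\qquad\varepsilon(A)\ge c\,\bar r_d\,nm.$$

*Proof.* *Cases $d=1$ and $d=3$.* Put $q=\lfloor\gamma\kappa nm/40\rfloor$, and take $\ell$ as in Lemma 4.

For $d=1$, the grid contains at least $\kappa nm/2$ blocks. Each independently satisfies $\varepsilon(R)>\sqrt\ell$ with probability above $0.15$. For $d=3$ and small $\kappa_0$, each point independently satisfies $\varepsilon_v>\sqrt{\log(1/\kappa)}$ with probability at least $\kappa$.

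In both cases, for large $n_0$, Chebyshev's inequality yields at least $q$ successes with probability at least $1-\alpha$. The union of $q$ successful blocks, or of $q$ successful points, has the required properties.

*Case $d=2$.* Put $b=\lfloor1/(16\kappa)\rfloor$ and $\theta=\mathbb E\mathcal S_b/2$. Let $B(v,r)$ be the square of radius $r$ about $v$, in the same image as $v$. At least $3nm/4$ points satisfy $B(v,b)\subseteq\Lambda$.

Call such a point *good* if it belongs to a connected set $A_v\subseteq B(v,b)$ with $\varepsilon(A_v)\ge\theta|\partial A_v|$. For small $\kappa_0$, a point fails to be good with probability at most $e^{-\theta^2/2}\le\alpha/4$. By Markov's inequality, with probability at least $1-\alpha$ there are at least $nm/2$ good points. We work on this event.

Let $b_v$ be the least radius with $A_v\subseteq B(v,b_v)$. Connectedness gives $|\partial A_v|\ge b_v+1$. Select disjoint squares $B(v,b_v)$ greedily, in order of decreasing radius, and denote the corresponding sets $A_v$ by $A_1,A_2,\dots$. The selected squares, with their radii doubled, cover all good points. Since $(4b_v+1)^2\le20b\,|\partial A_v|$,

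$$P:=\sum_i|\partial A_i|\ge\frac{nm}{40b}\ge\frac25\kappa nm,\qquad\sum_i\varepsilon(A_i)\ge\theta P.$$

It remains to extract a piece that respects the two constraints. List the points of $A_1$ row by row, then those of $A_2$, and so on. Give a point of $A_i$ a mass equal to $\kappa$ plus its number of neighbours outside $A_i$. Each mass is at most $5$, and the total is at most $P+\kappa nm\le7P/2$.

For large $n_0$, we can split the list into consecutive runs of mass at most $\gamma\kappa nm/2$, all but the last having mass at least $\gamma\kappa nm/4$. There are at most $17P/(\gamma\kappa nm)$ runs. Some run $A$ therefore satisfies

$$\varepsilon(A)\ge\theta\gamma\kappa nm/17\ge c\,\bar r_2\,nm.$$

The bound on its mass gives $|A|\le\gamma nm/2$. Each end of the run separates at most $2b+2$ neighbouring pairs inside one set $A_i$. Using $\kappa^2n\ge1$, we get

$$|\partial A|\le\gamma\kappa nm/2+4b+4\le\gamma\kappa nm/2+1/(2\kappa)\le\kappa nm.\qquad\square$$

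*Proof of Theorem 3.* Let $\mathcal P(\cdot,\cdot)$ be the bilinear form of $\lambda_S\mathcal P_S+\lambda_T\mathcal P_T$, and put $h=\hat f-f$. The normal equations are

$$\sum_{v\in O}h(v)g(v)+\mathcal P(\hat f,g)=\sum_{v\in O}\varepsilon_vg(v),\qquad g\in\mathcal F. \tag{S.8}$$

(i) Fix a basis $(g_i)$ of $\mathcal F$ with $\|g_i\|\le1$. Take $g=h$ in (S.8), and use $\mathcal P(h,h)\ge0$ and (2.3). This gives

$$\gamma nm\|h\|\le C\sum_i\Big|\sum_{v\in O}\varepsilon_vg_i(v)\Big|+C(\lambda_S+\lambda_T)\|f\|.$$

The function $x\mapsto\mathbb E\max_O|\sum_{v\in O}x_v\varepsilon_v|$ is convex on $[-1,1]^\Lambda$. By symmetry of the errors, it takes the same value at every vertex. Lemma 4 therefore bounds it by $C\bar r_d\,nm$ on the whole cube. Markov's inequality proves (i).

(ii) The penalty is nonnegative and vanishes on constants, so $\mathcal P(\hat f,1)=0$. Taking $g=1$ in (S.8) gives

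$$\|h\|\ge|\varepsilon(O)|/(nm)\qquad\text{for all }\lambda_S,\lambda_T\ge0.$$

On the event of Lemma 5, both $\Lambda$ and $\Lambda\setminus A$ are admissible. For one of them, $|\varepsilon(O)|\ge\varepsilon(A)/2$. Let the mechanism return that pattern, and return $\Lambda$ outside the event. For the given $f$, this is a measurable function of $z$, and it has the property stated in (ii). □
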